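\documentclass[a4paper,12pt]{article}

\usepackage{amsfonts,amsmath,amssymb}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }
{\ \rule{0.75em}{0.75em}\smallskip}

\newcommand{\J}{\mathcal{J}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
\Large\bf Sharp step size bounds for the ST-$(\alpha\ell_1-\beta\ell_2)$ algorithm with variable steps
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medskip
\begin{quote}
{\bf Abstract.} We study how far the step sizes $s_k$ of the ST-$(\alpha\ell_1-\beta\ell_2)$ algorithm of Ding and Han can be increased beyond the interval $[0,1]$ used in their convergence theorem. The problem is posed in $\R^n$, the gradient of the data misfit has Lipschitz constant $L$, and the parameter of the algorithm satisfies $\lambda>L/2$. The initial point has a bounded level set and a smaller functional value than the origin. The step sizes $s_k\ge1$ may vary with $k$. We prove that all accumulation points are stationary if $s_k\le 4\lambda/(2\lambda+L)$. For $\lambda=L$ this bound is $4/3$. It can then be replaced by a bound which tends geometrically to $\sqrt2$ as $k\to\infty$, and for linear operators by $3/2$ from the second step on. Examples in $\R^2$ and $\R^3$ show that none of the three constants can be increased, for any $\alpha\ge\beta>0$. Beyond the first two, one long step can make the iterates converge to the origin although it is not stationary. Beyond the third, the iterates can become periodic even for the identity operator, and beyond $(1+\sqrt5)/2$ this happens with a constant step size.
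\end{quote}


\section{Introduction}

The difference of the $\ell_1$- and $\ell_2$-norms is a widely used non-convex penalty in sparse recovery, see \cite{DH19,HWY26,LY18,YLHX15}. Ding and Han \cite{DH24} extended it to nonlinear ill-posed equations $F(x)=y$ with noisy data $y^\delta$. After discretization, $F:\R^n\to\R^m$, and one minimizes
\begin{equation}\label{J}
\J(x)=f(x)+\alpha\|x\|_{\ell_1}-\beta\|x\|,\qquad f(x)=\frac12\|F(x)-y^\delta\|^2,
\end{equation}
where $\alpha\ge\beta\ge0$ and $\|\cdot\|$ is the Euclidean norm. Their ST-$(\alpha\ell_1-\beta\ell_2)$ algorithm reads
\begin{equation}\label{alg}
z^k=\mathbb{S}_{\alpha/\lambda}\Big(x^k-\frac1\lambda\nabla f(x^k)+\frac{\beta}{\lambda}\frac{x^k}{\|x^k\|}\Big),\qquad
x^{k+1}=x^k+s_k(z^k-x^k).
\end{equation}
Here $\lambda>0$, $\mathbb{S}_{\alpha/\lambda}$ is componentwise soft thresholding at the level $\alpha/\lambda$, and the term with $\beta$ is omitted if $x^k=0$.

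The convergence theorem in \cite[Section 4]{DH24} concerns step sizes found by a line search on $[0,1]$, and gives a subsequence converging to a stationary point. The experiments go further: \cite[Table 1]{DH24} reports convergence for fixed step sizes up to $1.5$ and failure for the step size $2$. This raises the question of how long the steps can be.

For $s_k\le1$, the iteration \eqref{alg} is a generalized conditional gradient method (\cite{BBLM07,BLM09}). For $\beta=0$ it is a relaxed form of iterative soft thresholding (\cite{DDD04}). In that case constant step sizes below $2-L/(2\lambda)$ are admissible if $f$ is convex and $\nabla f$ has Lipschitz constant $L<2\lambda$ (\cite{CY15}). If $F$ is linear and $\lambda\ge L$, then $s_k\in[0,2]$ with $\sum_k s_k(2-s_k)=\infty$ suffices (\cite{CKCH23}).

For $\beta>0$, $\lambda\ge L$ and $s_k>1$, \eqref{alg} is a boosted difference-of-convex algorithm. The analysis in \cite{AV20} uses a line search and requires the first convex component to be differentiable. In \cite{FSS21} both components may be non-smooth, and the step is controlled by a non-monotone line search. The closest result without a line search is \cite{AKT25}. It treats two smooth convex components, and the permitted excess $s_k-1$ is at most twice the ratio of their lower and upper curvature bounds. In \eqref{J} both components are non-smooth, and the curvature of $\|x\|$ is unbounded near the origin. The extrapolated method of \cite{WCP18} is a different iteration, since it linearizes the concave term at the point before extrapolation. To the best of our knowledge, no convergence result for \eqref{alg} with $\beta>0$ and prescribed step sizes larger than one is available.

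In this paper, we assume that $\nabla f$ has Lipschitz constant $L<2\lambda$, that $\J(x^0)<\J(0)$ and that the level set of $x^0$ is bounded. For step sizes $s_k\ge1$ we prove that every accumulation point of $\{x^k\}$ is stationary in each of the following cases:
\begin{itemize}
\item[(a)] $s_k\le 4\lambda/(2\lambda+L)$ for all $k$;
\item[(b)] $\lambda\ge L$ and $s_k\le\max\big\{4/3,\sqrt{2/(1+0.7^k)}\big\}$ for all $k$;
\item[(c)] $F$ is linear, $\lambda\ge L$, $s_0\le4/3$ and $s_k\le3/2$ for all $k$.
\end{itemize}
For analytic $F$ the whole sequence converges. We then construct examples, for every $\alpha\ge\beta>0$, which show that the bound in (a) is sharp for every $\lambda>L/2$, and that the constants $\sqrt2$ in (b) and $3/2$ in (c) are sharp for $\lambda=L$. The last two constants cannot be increased by starting with any prescribed number of unit steps. Thus, for linear problems and $\lambda=L$, any positive $\beta$ lowers the step size limit from $2$ to $3/2$. Sharpness refers to step sizes which may vary with $k$. For constant step sizes we construct cycles beyond $(1+\sqrt5)/2$, but we do not determine the exact limit.

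All three bounds come from one observation. In our energy estimate, the term $-\beta\|x\|$ does no harm, however large its curvature, as long as $\|x^{k+1}\|\ge(s_k-1)\|x^k\|$. The examples show that an arbitrarily small violation of this inequality can destroy convergence to a stationary point.

Section \ref{sec2} introduces a merit function and estimates its change in one step. The three convergence theorems are proved in Section \ref{sec3}, and the examples are constructed in Section \ref{sec4}. Section \ref{sec5} contains concluding remarks.


\section{A merit function for the algorithm}\label{sec2}

\begin{definition}
A point $x$ is called stationary if the directional derivative satisfies $\J'(x;h)\ge0$ for all $h\in\R^n$.
\end{definition}

For $x\ne0$ this is the first order condition of \cite{DH24}, and it holds if and only if $x^k=x$ gives $z^k=x$ in \eqref{alg}.

\begin{assumption}\label{ass}
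{\rm (i)} $F$ is continuously differentiable, and $\nabla f$ is Lipschitz continuous on $\R^n$ with a constant $L\in(0,2\lambda)$.

{\rm (ii)} $\J(x^0)<\J(0)$, and the level set $\{x\mid\J(x)\le\J(x^0)\}$ is bounded.
\end{assumption}

The level set is bounded if $\alpha>\beta$ or if $F$ is coercive. Dividing $\J$ by $\lambda$ replaces $(L,\alpha,\beta,\lambda)$ by $(L/\lambda,\alpha/\lambda,\beta/\lambda,1)$ and does not change the iterates. {\em In all lemmas, propositions and proofs we therefore take $\lambda=1$.}

\subsection{Basic properties}

For $x\in\R^n$, let $r=\|x\|$ and $u=x/r$, with $u=0$ if $x=0$. Define
\[
p=x-\nabla f(x)+\beta u,\qquad z=\mathbb{S}_\alpha(p),\qquad c=p-z,\qquad d=z-x .
\]
Then $c$ is the projection of $p$ onto $[-\alpha,\alpha]^n$, and
\begin{equation}\label{basic}
\ip{c}{z}=\alpha\|z\|_{\ell_1},\qquad \nabla f(x)+c-\beta u=-d .
\end{equation}
The functional $\J$ need not decrease when $s_k>1$. We use instead
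\[
W(x)=f(x)-f(0)+\ip{c}{x}-\beta\|x\| .
\]
Up to a constant, $W-\frac12\|d\|^2$ is the forward-backward envelope of \cite{PB13}, formed with $f-\beta\|\cdot\|$ in the role of the smooth term. Another use of this envelope for $\ell_1-\ell_2$ problems is given in \cite{LP17}.

\begin{lemma}\label{lemW}
Under Assumption \ref{ass} {\rm (i)}, for every $x$,
\begin{gather}
\J(z)+\Big(1-\frac L2\Big)\|d\|^2\le W(x)+\J(0)\le\J(x),\label{W1}\\
W(x)\ge-\frac L2r^2-\ip{d}{x}.\label{W2}
\end{gather}
If $F=A$ is linear and $Q=I-A^*A$, then
\begin{equation}\label{W3}
2W(x)=\ip{Qx}{x}+\|d\|^2-\|z\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
The second inequality in \eqref{W1} follows from $\ip{c}{x}\le\alpha\|x\|_{\ell_1}$. The first follows from \eqref{basic} together with $f(z)\le f(x)+\ip{\nabla f(x)}{d}+\frac L2\|d\|^2$ and $\|z\|\ge r+\ip{u}{d}$. By \eqref{basic},
\[
W(x)=f(x)-f(0)-\ip{\nabla f(x)}{x}-\ip{d}{x},
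\]
which gives \eqref{W2} and \eqref{W3}.
\end{proof}

By \eqref{W1}, a unit step from the origin either stays there or leads to a point with $\J<\J(0)$. This point can then be taken as $x^0$.

\subsection{An estimate for one step}

Let $W(x)<0$, so that $x\ne0$. Consider a step
\[
x^+=x+sd=sz-\sigma x,\qquad s=1+\sigma\ge1,\quad sL<2 .
\]
Quantities belonging to $x^+$ carry the superscript $+$, and we write $\Delta u=u^+-u$, $\Delta c=c^+-c$, and so on. By \eqref{W2},
\begin{equation}\label{rad}
\ip{u}{x^+}\ge\Big(1-\frac{sL}2\Big)r>0 .
\end{equation}
In particular $x^+\neq0$. Put $\rho=r^+/r$, $t=r^+\|\Delta u\|/(\rho+\sigma)$ and
\begin{equation}\label{B}
\begin{split}
B&=\frac\beta2r^+\|\Delta u\|^2-\beta\sigma t\|\Delta u\|\\
&=\frac\beta2\,\frac{\rho-\sigma}{\rho+\sigma}\,r^+\|\Delta u\|^2=\frac{\beta(\rho^2-\sigma^2)}{2r^+}\,t^2 .
\end{split}
\end{equation}
We call the step {\em shrinking} if $\rho<\sigma$. For all other steps $B\ge0$. Expanding $\|sz-\sigma x\|^2$, we see that the step is shrinking if and only if
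\begin{equation}\label{shr}
s\|z\|^2<2\sigma\ip{x}{z}.
\end{equation}
Finally, let
\[
e=sd-\big(\nabla f(x^+)-\nabla f(x)\big),\qquad \tilde e=e+(L-1)sd .
\]
Then $\Delta p=e+\beta\Delta u$, and the properties of the projection give
\begin{equation}\label{proj}
\ip{z}{\Delta c}\le0\le\ip{z^+}{\Delta c},\qquad\|\Delta c\|\le\|\Delta p\| .
\end{equation}

\begin{lemma}\label{lemstep}
Under Assumption \ref{ass} {\rm (i)}, such a step satisfies $\ip{\tilde e}{d}\ge0$ and
\begin{align}
W-W^+&\ge s\Big(1-\frac{sL}2\Big)\|d\|^2+\frac{\|\tilde e\|^2}{4L}+\frac\beta2r^+\|\Delta u\|^2-\ip{x^+}{\Delta c}\label{step1}\\
&\ge s\Big(1-\frac{sL}2\Big)\|d\|^2+\frac{\|\tilde e\|^2}{4L}-\sigma\min\{\|d\|,t\}\,\|e\|+B .\label{step2}
\end{align}
Moreover, the distance from $x$ to $\R z$ is at most $t$.
\end{lemma}
\begin{proof}
The function $\frac L2\|\cdot\|^2-f$ is convex, its gradient is $2L$-Lipschitz, and $\tilde e$ is the increment of this gradient. Hence $\ip{\tilde e}{d}\ge0$, and the standard lower bound for smooth convex functions (\cite[Theorem 2.1.5]{N04}) gives
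\[
f(x^+)-f(x)\le s\ip{\nabla f(x)}{d}+\frac L2s^2\|d\|^2-\frac{\|\tilde e\|^2}{4L}.
\]
Also $r^+-r=s\ip{u}{d}+\frac12r^+\|\Delta u\|^2$ and $\ip{c^+}{x^+}-\ip{c}{x}=s\ip{c}{d}+\ip{x^+}{\Delta c}$. With \eqref{basic} we obtain \eqref{step1}.

From $sz=x^++\sigma x$ we get
\[
x^+-z=\sigma d,\qquad
x^+-\frac{s\rho}{\rho+\sigma}z=\frac{\sigma r^+}{\rho+\sigma}\Delta u,\qquad
x-\frac{s}{\rho+\sigma}z=-\frac{r^+}{\rho+\sigma}\Delta u .
\]
The third identity proves the last assertion. The first two and \eqref{proj} give
\[
\ip{x^+}{\Delta c}\le\sigma\min\{\|d\|,t\}\big(\|e\|+\beta\|\Delta u\|\big),
\]
and \eqref{step2} follows.
\end{proof}

The next result reduces convergence to a decrease of $W$. Its last part follows the argument of \cite{AB09}. We write $W_k=W(x^k)$, $r_k=\|x^k\|$ and $d^k=z^k-x^k$.

\begin{proposition}\label{conv} {\rm (Convergence)}
Let Assumption \ref{ass} hold and $1\le s_k\le2$. Suppose that for some $\varepsilon>0$,
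\begin{equation}\label{dec}
W_{k+1}\le W_k-\varepsilon\|d^k\|^2\qquad\text{for all }k .
\end{equation}
Then $\sum_k\|d^k\|^2\le\J(x^0)/\varepsilon$, the sequence $\{x^k\}$ is bounded, and each accumulation point $x^*$ is a non-zero stationary point with $\J(x^*)\le\J(x^0)$. If $F$ is real analytic near one accumulation point, then $\{x^k\}$ converges.
\end{proposition}
\begin{proof}
By \eqref{W1} and \eqref{dec}, $0\le\J(z^k)\le W_k+\J(0)\le\J(x^0)$. This gives the bound on the sum and the boundedness of $\{z^k\}$ and $\{x^k\}$. An accumulation point satisfies $\J(x^*)\le\J(x^0)<\J(0)$, so $x^*\ne0$. Hence $d$ and $W$ are continuous at $x^*$, and $d(x^*)=0$.

Let $F$ be analytic near $x^*$. Then $\J$ is continuous and subanalytic there, and by \cite[Theorem 3.1]{BDL07} there are $\vartheta\in[\frac12,1)$ and $C>0$ such that
\[
|\J(z)-\J(x^*)|^\vartheta\le C\,{\rm dist}(0,\partial\J(z))\qquad\text{for $z$ near $x^*$}.
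\]
The function $f-\beta\|\cdot\|$ has a Lipschitz gradient near $x^*$. So for $x$ near $x^*$, \eqref{basic} gives ${\rm dist}(0,\partial\J(z))=O(\|d\|)$ and $W(x)+\J(0)-\J(z)=O(\|d\|^2)$. The numbers $\omega_k=W_k-W(x^*)$ decrease to zero, and we conclude that $\omega_k^\vartheta\le C'\|d^k\|$ whenever $x^k$ lies in a suitable ball around $x^*$. For these $k$, \eqref{dec} and the concavity of $\omega\mapsto\omega^{1-\vartheta}$ imply
\[
\|x^{k+1}-x^k\|\le C''\big(\omega_k^{1-\vartheta}-\omega_{k+1}^{1-\vartheta}\big).
\]
Start at an index for which $\|x^k-x^*\|$ and $\omega_k$ are small. Summation shows that the later iterates stay in the ball and form a Cauchy sequence.
\end{proof}


\section{Convergence for step sizes larger than one}\label{sec3}

\subsection{The bound $4\lambda/(2\lambda+L)$}

\begin{theorem}\label{thA} {\rm (Uniform bound)}
Let Assumption \ref{ass} hold. If
\[
1\le s_k\le\frac{4\lambda}{2\lambda+L}\qquad\text{for all }k,
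\]
then the conclusions of Proposition \ref{conv} hold, with $\varepsilon$ depending only on $L/\lambda$.
\end{theorem}
\begin{proof}
Let $\sigma_*=(2-L)/(2+L)$, so that $\sigma\le\sigma_*\le1-sL/2$. If $W(x)<0$, then \eqref{rad} shows that the step is not shrinking. By \eqref{step2},
\[
W-W^+\ge s\sigma_*\|d\|^2-H,\qquad H:=\sigma\|d\|\,\|e\|-\frac{\|\tilde e\|^2}{4L}.
\]
If $L\le1$, then $\|e\|\le(1-L)s\|d\|+\|\tilde e\|$, and hence
\[
H\le\big(\sigma s(1-L)+L\sigma^2\big)\|d\|^2=\sigma(s-L)\|d\|^2 .
\]
If $L>1$, then $\ip{\tilde e}{d}\ge0$ implies
\[
H\le\sigma\|d\|\,\|e\|-\frac1{4L}\big(\|e\|^2-(L-1)^2s^2\|d\|^2\big)_+ ,
\]
where $(\cdot)_+$ denotes the positive part. The right side is non-increasing in $\|e\|$ for $\|e\|\ge\max\{(L-1)s,2L\sigma\}\|d\|$. Since $2L\sigma_*\le2/3$, we get $H\le\sigma\max\{(L-1)s,2/3\}\|d\|^2$.

In both cases $W-W^+\ge\sigma_*\min\{L,2-L,1/3\}\|d\|^2$. Since $W_0<0$ by \eqref{W1}, the inequality \eqref{dec} follows by induction.
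\end{proof}

\subsection{The bound $\sqrt2$}

In the rest of this section $\lambda\ge L$. Since a Lipschitz constant may be increased, we take $\lambda=L=1$, and then $\tilde e=e$. If $W(x)<0$, then \eqref{W2} gives $\ip{x}{z}>r^2/2$, that is, $\|d\|<\|z\|$. For a vector $h$, let $h_\parallel=\ip{h}{z}/\|z\|$, and let $h_\perp$ be the component of $h$ orthogonal to $z$. We put
\[
a=d_\parallel,\qquad b=\|d_\perp\|,\qquad\Gamma=\beta(\Delta u)_\parallel .
\]
Then $b\le t$ by Lemma \ref{lemstep}. From \eqref{proj} and $s\ip{z}{\Delta u}=\frac12(r^+-\sigma r)\|\Delta u\|^2$ we obtain
\begin{equation}\label{zpar}
z^+_\parallel\ge\|z\|+e_\parallel+\Gamma,\qquad\Gamma=\frac{r^++\sigma r}{s\|z\|}\,\frac{B}{r^+}.
\end{equation}
Shrinking steps are now possible. The next lemma shows that they still decrease $W$ unless $\beta/r$ is large.

\begin{lemma}\label{lemshr}
Let $L=1$, $W(x)<0$ and $1\le s\le3/2$.

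{\rm (i)} If the step is not shrinking, then
\[
W-W^+\ge\max\Big\{\frac{1-3\sigma^2}2\|d\|^2,\ \frac{2-s}{2s}(r-r^+)^2\Big\}.
\]

{\rm (ii)} If the step is shrinking, then $s>4/3$, $\|d\|\le r$ and
\[
-B\le\frac{(3s-4)^2}{8s}\beta r,\qquad
W-W^+\ge\frac{r^2}{8s}\Big(4(2-s)^3-(3s-4)^2\frac\beta r\Big).
\]
In particular, $W-W^+\ge r^2/60$ if $s\le\sqrt2$ and $\beta\le10r$, and $W-W^+\ge r^2/96$ if $\beta\le\frac32r$.
\end{lemma}
\begin{proof}
Minimizing \eqref{step2} over $\|e\|$ gives
\[
W-W^+\ge\frac{1-\sigma^2}2\|d\|^2-\sigma^2\min\{\|d\|,t\}^2+B .
\]
We have $s^2\|d\|^2=(r-r^+)^2+rr^+\|\Delta u\|^2$, and $(\rho+\sigma)^2\ge4\rho\sigma$ implies $\sigma^2t^2\le\frac\sigma4rr^+\|\Delta u\|^2$. Since $\frac{1-\sigma^2}{2s^2}=\frac{2-s}{2s}\ge\frac16>\frac\sigma4$, it follows that
\begin{equation}\label{raddec}
W-W^+\ge\frac{2-s}{2s}(r-r^+)^2+B .
\end{equation}
These two estimates prove (i).

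Let the step be shrinking, and put $\rho_0=1-s/2$. By \eqref{rad},
\[
0\le\tfrac12r^+\|\Delta u\|^2=r^+-\ip{u}{x^+}\le(\rho-\rho_0)r .
\]
Thus $\rho_0\le\rho<\sigma$, which implies $s>4/3$. By \eqref{B},
\[
-B\le\beta r\,\frac{(\sigma-\rho)(\rho-\rho_0)}{\sigma+\rho}\le\beta r\,\frac{(\sigma-\rho_0)^2}{4(\sigma+\rho_0)}=\frac{(3s-4)^2}{8s}\beta r .
\]
Also $s\|d\|\le r+r^+\le sr$ and $r-r^+\ge(2-s)r$. Now \eqref{raddec} gives the bound for $W-W^+$. The two numerical bounds follow by inserting the largest values of $s$ and $\beta/r$.
\end{proof}

A shrinking step requires a high speed towards the origin. The idea of the next proof is that $W$ has to decrease by about $\gamma^2/2$ before the iterates can reach the speed $\gamma$.

\begin{theorem}\label{thB} {\rm (Nonlinear operators)}
Let Assumption \ref{ass} hold with $\lambda\ge L$. If
\[
1\le s_k\le\max\Big\{\frac43,\ \sqrt{\frac{2}{1+0.7^k}}\Big\}\qquad\text{for all }k,
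\]
then the conclusions of Proposition \ref{conv} hold with $\varepsilon=1/60$.
\end{theorem}
\begin{proof}
Let $\kappa=\sqrt2-1$, so that $\sigma\le\kappa$ and $\kappa^2+2\kappa=1$. Call a step {\em critical} if it is shrinking and $\beta>10r$. By Lemma \ref{lemshr}, it suffices to show that no step is critical. Suppose that step $k$ is the first critical one. Then $0>W_0\ge\dots\ge W_k$. Since $s_k>4/3$, we have $k\ge1$ and $2/s_k^2-1\ge0.7^k$.

Define
\[
\gamma=(r-\|z\|)_+\le\|d\|,\qquad V=W+\tfrac12\gamma^2 .
\]
If $\gamma>0$, then \eqref{W2} gives $W\ge r\gamma-\frac12r^2$. Considering the cases $\gamma\le\kappa r$ and $\gamma>\kappa r$, we see that
\begin{equation}\label{shallow}
V>0\quad\Longrightarrow\quad -W\le\tfrac12\kappa^2r^2 .
\end{equation}
By \eqref{shr}, $\gamma_k>(2/s_k-1)r_k$. Therefore
\begin{equation}\label{Vk}
V_k\ge\tfrac12(r_k+\gamma_k)^2-r_k^2>(2/s_k^2-1)r_k^2\ge0.7^k\,r_k^2 .
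\end{equation}

We claim that for $j=k-1,\dots,0$, step $j$ is not shrinking and $V_j\ge V_{j+1}$. Fix $j$ and assume the claim for the indices $j+1,\dots,k-1$. Then $V_{j+1},\dots,V_k$ are positive.

\smallskip
{\em Step 1: $r_{j+1}<\beta/3$.} Let $w_i=\sqrt{-W_i}$. For $j<i<k$, Lemma \ref{lemshr} (i) and $V_i>0$ give
\begin{equation}\label{geo}
w_{i+1}^2-w_i^2\ge0.22\,\gamma_i^2\ge0.44\,w_i^2 .
\end{equation}
Hence $w_i\le\frac56w_{i+1}$. Using Lemma \ref{lemshr} (i) again, we get
\[
\frac\kappa2(r_i-r_{i+1})^2\le w_{i+1}^2-w_i^2\le11(w_{i+1}-w_i)^2 .
\]
We take square roots, sum over $i$ and use \eqref{shallow}:
\[
r_{j+1}\le r_k+\sqrt{22/\kappa}\;w_k\le(1+\sqrt{11\kappa})\,r_k<\tfrac{10}3r_k<\beta/3 .
\]

{\em Step 2: step $j$ is not shrinking, and $B\ge\kappa b^2$.} Write $x=x^j$ and $x^+=x^{j+1}$. By \eqref{shallow} and $W^+\ge W_k$,
\[
W-W^+\le\tfrac12\kappa^2\min\{r^+,r_k\}^2 .
\]
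If the step were shrinking, the right side would be at most $\frac12\kappa^4r^2<r^2/60$. As the step is not critical, this contradicts Lemma \ref{lemshr} (ii). So Lemma \ref{lemshr} (i) applies, and since $\sqrt\kappa<2/3$,
\[
r-r^+\le\tfrac23\min\{r^+,\beta/10\}.
\]
If $r^+\le\beta/5$, we use $\rho\ge3/5$, and \eqref{B} gives $B\ge\frac52(\frac9{25}-\kappa^2)t^2$. If $\beta/5<r^+<\beta/3$, then $\rho\ge3/4$ and $B\ge\frac32(\frac9{16}-\kappa^2)t^2$. Both coefficients exceed $0.47>\kappa$, and $t\ge b$.

\smallskip
{\em Step 3: a refinement of \eqref{step2}.} We have $x^+_\parallel=\|z\|+\sigma a>0$ and $\|x^+_\perp\|=\sigma b$. Since $(\Delta c)_\parallel\le0$,
\[
\ip{x^+}{\Delta c}\le\ip{x^+_\perp}{(\Delta c)_\perp},\qquad(\Delta c)_\perp=(\Delta p)_\perp-z^+_\perp .
\]
If $z^+_\parallel\ge0$, then \eqref{proj} gives $\ip{z^+_\perp}{(\Delta c)_\perp}\ge0$, and so $\|(\Delta c)_\perp\|\le\|(\Delta p)_\perp\|$. If $z^+_\parallel<0$, then $\ip{x^+_\perp}{z^+_\perp}\ge0$, because $W^+<0$ implies $\ip{x^+}{z^+}>0$. In both cases $\ip{x^+}{\Delta c}\le\sigma b\|(\Delta p)_\perp\|$. Put $E=-e_\parallel$ and $N=\|e_\perp\|$. Then \eqref{step1} and $b\le t$ yield
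\begin{equation}\label{ref}
W-W^+\ge\frac{1-\sigma^2}2(a^2+b^2)+\frac{E^2+N^2}4-\sigma bN+B .
\end{equation}

{\em Step 4: $V^+\le V$.} By Step 2, \eqref{zpar} and $s\|z\|\le r^++\sigma r$,
\[
r^+-x^+_\parallel\le\frac{\sigma^2b^2}{r^+}\le\frac B{r^+}\le\Gamma .
\]
So \eqref{zpar} implies $\gamma^+\le(E+\sigma a)_+$. Also $\gamma\ge(-a)_+$, since $r\ge x_\parallel=\|z\|-a$. With \eqref{ref},
\begin{equation}\label{Vdiff}
V^+-V\le R+\sigma bN-\frac{N^2}4-\frac{1-\sigma^2}2b^2-B,
\end{equation}
where
\[
R=\frac12(E+\sigma a)_+^2-\frac12(-a)_+^2-\frac{1-\sigma^2}2a^2-\frac{E^2}4 .
\]
We show that
\begin{equation}\label{R}
R\le\frac1{2s}\big(E(E+2sa)\big)_+ .
\end{equation}
This is clear if $E+\sigma a\le0$, so let $E+\sigma a>0$. If $a\le0$, then
\[
R=\tfrac14(E+2sa)\big(E-2(1-\sigma)a\big).
\]
The last factor is positive, and it is at most $2E/s$ when $E+2sa>0$. If $a>0$, then $R\le\frac14E(E+4\sigma a)$. This is non-positive for $E\le0$ and at most $\frac1{2s}E(E+2sa)$ for $E>0$. Thus \eqref{R} holds.

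The Lipschitz continuity of $\nabla f$ gives $\|e\|^2\le2s\ip{e}{d}$, and hence $E(E+2sa)\le2sbN-N^2$. We insert this and \eqref{R} into \eqref{Vdiff} and maximize over $N$:
\[
V^+-V\le\Big(\max\Big\{\sigma^2,\frac{s^3}{s+2}\Big\}-\frac{1-\sigma^2}2\Big)b^2-B .
\]
The coefficient of $b^2$ increases with $s$ and equals $2\kappa-\kappa=\kappa$ at $s=\sqrt2$. By Step 2, $V^+\le V$, and the claim is proved.

\smallskip
Now \eqref{geo} holds for all $0\le i<k$. Together with \eqref{shallow}, it gives
\[
V_k\le V_0\le\frac{\gamma_0^2}2\le\frac{w_1^2}{0.44}\le\frac{\kappa^2}{0.88}\Big(\frac{25}{36}\Big)^{k-1}r_k^2<0.7^k\,r_k^2 .
\]
This contradicts \eqref{Vk}.
\end{proof}

\begin{remark}
The polynomial operators tested in \cite{DH24} do not have a globally Lipschitz $\nabla f$. However, if $\alpha>\beta$ and $s_k\le3/2$, then the proof of Proposition \ref{conv} gives $\|z^k\|\le R_0:=\J(0)/(\alpha-\beta)$, and hence $\|x^k\|\le3R_0$. A twice continuously differentiable $F$ may therefore be multiplied by a smooth, compactly supported function which equals one near this ball. Theorems \ref{thA} and \ref{thB} then apply with the constant $L$ of the modified problem.
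\end{remark}

\subsection{The bound $3/2$}

\begin{theorem}\label{thC} {\rm (Linear operators)}
Let $F=A$ be linear, $\lambda\ge\|A\|^2$, and let Assumption \ref{ass} {\rm (ii)} hold. If $s_0\le4/3$ and $1\le s_k\le3/2$ for all $k$, then the conclusions of Proposition \ref{conv} hold with $\varepsilon=1/96$. In particular, $\{x^k\}$ converges to a stationary point.
\end{theorem}
\begin{proof}
Call a step from a point with $W(x)<0$ {\em admissible} if it is not shrinking or if $\beta\le\frac32r$. By Lemma \ref{lemshr}, an admissible step decreases $W$ by at least $\|d\|^2/96$, and the first step is admissible. In view of \eqref{shr}, it suffices to show that after an admissible step with $\beta>\frac32r^+$ we have
\[
\ip{x^+}{z^+}\le\tfrac32\|z^+\|^2,\qquad\text{i.e.}\qquad\|z^+-\tfrac13x^+\|\ge\tfrac13r^+ .
\]
We multiply $x$, $y^\delta$, $\alpha$ and $\beta$ by a common factor so that $\|z\|=1$. Let $Q=I-A^*A$, $D=\|d\|<1$ and $T=-\ip{z}{Qd}$. Since $e=sQd$, \eqref{zpar} shows that it is enough to prove
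\begin{equation}\label{goal}
M+\Gamma\ge0,\qquad M:=1-sT-\tfrac13(1+\sigma a+r^+).
\end{equation}
We have $\|Q-\frac12I\|\le\frac12$ and $4T=\ip{Qx}{x}-\ip{Q(z+d)}{z+d}$. With \eqref{W3} and $W(x)<0$, these give
\begin{equation}\label{T}
T\le\tfrac12(D-a),\qquad T\le\tfrac14(1-D^2).
\end{equation}
From $r^+\le\frac12(1+(r^+)^2)=1+\sigma a+\frac12\sigma^2D^2$ we also get
\begin{equation}\label{M}
M\ge\tfrac13-\tfrac23\sigma a-\tfrac16\sigma^2D^2-(1+\sigma)T .
\end{equation}

{\em Case 1: the step is shrinking.} By \eqref{shr}, $-2\sigma a>1-\sigma\ge\frac12$. Then \eqref{T}, \eqref{M} and the Cauchy--Schwarz inequality give
\[
M\ge\frac18+\frac{D^2}3\ge\frac{(1+D)^2}{11}\ge\frac{r^2}{11}.
\]
The step is admissible, so $-B\le r^2/32$ by Lemma \ref{lemshr} (ii). Since $\rho\ge1/4$ and $s>4/3$, \eqref{zpar} gives
\[
-\Gamma=\frac{1+\sigma/\rho}{s}\,(-B)\le\frac9{128}r^2<\frac{r^2}{11}.
\]

{\em Case 2: the step is not shrinking and $a\le0$.} Here $\Gamma\ge0$. The right side of \eqref{M} is concave in $\sigma$ and is at least $1/12$ for $\sigma=0$. Combining the bounds \eqref{T} with weights $1/3$ and $2/3$, we get $T\le\frac16(1+D-D^2-a)$. So for $\sigma=1/2$ the right side is at least $\frac1{12}-\frac14D+\frac5{24}D^2>0$. Hence $M>0$.

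\smallskip
{\em Case 3: the step is not shrinking and $a>0$.} Again $\Gamma\ge0$, so we may assume that $M<0$. Put $\nu=D-a$ and $h=1-D$. From $r^+\le1+\sigma D$ we get $M\ge\frac h3+\frac\nu6-sT$. By \eqref{T},
\[
-M\le\frac{7\nu}{12}-\frac h3,\qquad-M\le\frac{5h}{12}-\frac{3h^2}8-\frac\nu6 .
\]
The combination with weights $2/9$ and $7/9$ gives $-M\le\frac14h-\frac7{24}h^2\le\frac3{56}$. The first inequality also gives $4h<7\nu$. Since $b=\sqrt{D^2-a^2}\ge\nu$, it follows that
\[
\tau:=\frac b{1-a}\ge\frac{\nu}{h+\nu}>\frac4{11}.
\]
Now $u_\parallel=(1+\tau^2)^{-1/2}$, and $u^+_\parallel\ge(1+\tau^2/4)^{-1/2}$ because $\sigma b/(1+\sigma a)\le\tau/2$. Thus $u_\parallel/u^+_\parallel\le\sqrt{125/137}\le1-\frac6{137}$. Using $\beta>\frac32r^+$, we obtain
\[
\Gamma\ge\frac6{137}\,\beta u^+_\parallel\ge\frac9{137}(1+\sigma a)>\frac3{56}.
\]
So \eqref{goal} holds in all cases.
\end{proof}


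\section{Sharpness of the step size bounds}\label{sec4}

For $\mu>0$, replacing $F(x)$, $y^\delta$, $\alpha$, $\beta$, $x^0$ by $\mu F(x/\mu)$, $\mu y^\delta$, $\mu\alpha$, $\mu\beta$, $\mu x^0$ multiplies all iterates by $\mu$ and does not change $L$. To construct an example for given $\alpha\ge\beta>0$, we may therefore fix the ratio $\beta/\alpha$ and let $\beta\to\infty$. Inequalities between vectors are understood componentwise, and $\mathbf 1=(1,\dots,1)$.

\subsection{Collapse to the origin}

\begin{theorem}\label{thD} {\rm (Collapse)}
Let $\alpha\ge\beta>0$, $0<L<2\lambda$, $s<2$, and let $K\ge0$ be an integer. Suppose that
\[
\text{\rm (i)}\ \ K=0\ \text{ and }\ s>\frac{4\lambda}{2\lambda+L},\qquad\text{or}\qquad
\text{\rm (ii)}\ \ s\ge\frac{2\lambda}{\lambda+(\sqrt2-1)L}.
\]
Then there exist $F$, $y^\delta$ and $x^0\in\R^2$ which satisfy Assumption \ref{ass} and have the following properties. The origin is not stationary. If
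\[
s_k=1\ \ (k<K),\qquad s_K=s,\qquad 0<s_k\le1\ \ (k>K),
\]
then $x^{k+1}=(1-s_k)x^k$ for all $k>K$. In particular, $x^k\to0$ whenever $\sum_ks_k=\infty$. For $K=0$ one can take $F(x)=\sqrt L\,x$.
\end{theorem}
\begin{proof}
Let $\sigma=s-1>0$. In both cases the number $g=2/s-1>0$ satisfies
\begin{equation}\label{g}
g-\frac L2+\frac{g^2}{2L}\big(1-(1+L)^{-2K}\big)<0 .
\end{equation}
We increase $g$ slightly, keeping \eqref{g}. Then $0<1-g<2\sigma/s$, and we can choose $\phi\in(0,\pi/2)$ with
\begin{equation}\label{phi}
s(1-g)<2\sigma\cos^2\phi .
\end{equation}
Let $v=(\cos\phi,\sin\phi)$ and $v'=(-\sin\phi,\cos\phi)$, and write $x=\xi v+\tau v'$.

\smallskip
{\em The operator.} Let $P$ be the continuously differentiable, piecewise quadratic function with $P(0)=0$, $P'(1)=g$, $P''=-L$ on $(1,1+g/L)$ and $P''=L$ elsewhere. If $K=0$, take $P''\equiv L$ instead. The numbers
\[
\xi_j=1+\frac gL\big(1-(1+L)^{j-K}\big),\qquad0\le j\le K,
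\]
satisfy $\xi_{j+1}=\xi_j-P'(\xi_j)$ for $j<K$, and $\xi_K=1$. The left side of \eqref{g} equals $P(\xi_0)$. Define
\[
f(x)=P(\xi)+\frac L2\tau^2-\ip{\alpha\mathbf 1-\beta v}{x}+C .
\]
This function is coercive and $\nabla f$ is $L$-Lipschitz. We choose $C$ so that $f\ge1$, and set $F=\sqrt{2f}$ and $y^\delta=0$. If $K=0$, we may instead choose $C$ and $y^\delta$ so that $f(x)=\frac12\|\sqrt Lx-y^\delta\|^2$. For $x\ge0$,
\begin{equation}\label{Jq}
\J(x)-\J(0)=P(\xi)+\frac L2\tau^2-\beta(r-\xi).
\end{equation}
So $\J'(0;v)=P'(0)=g-L<0$, and the origin is not stationary. Furthermore, $p=\alpha\mathbf 1+q(x)$, where
\[
q(x)=\big(\xi-P'(\xi)\big)v+(1-L)\tau v'+\beta(u-v).
\]
Hence $z=q(x)$ if $q(x)\ge0$, and $z=0$ if $-2\alpha\mathbf 1\le q(x)\le0$.

\smallskip
{\em The long step.} For a parameter $\theta$, let $\bar z=(1-g)v+\theta v'$ and $\bar x=s\bar z-\sigma v$. For $\theta=-(1-g)\tan\phi$ we have $\bar z=((1-g)/\cos\phi,0)$. Then $\bar x_2=-\sigma\sin\phi$, and $\bar x_1<\sigma\cos\phi$ by \eqref{phi}. Since $\bar x_1/\|\bar x\|$ is strictly increasing in $\bar x_1$, it follows that $\bar x/\|\bar x\|<v$. We now increase $\theta$ slightly and fix it, so that
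\begin{equation}\label{target}
\bar z>0,\qquad\bar x\ne0,\qquad\bar x/\|\bar x\|<v .
\end{equation}

{\em The iterates.} Take
\[
x^0=\xi_0v+\theta\,\beta^{-K-1}\xi_0\xi_1\cdots\xi_K\,v'
\]
and let $\beta\to\infty$. By \eqref{Jq}, $\J(x^0)-\J(0)\to P(\xi_0)<0$. If $\tau=O(1/\beta)$ and $\xi$ has a positive limit, then
\[
q(x)=\big(\xi-P'(\xi)+O(1/\beta)\big)v+\big(1-L+\beta/r\big)\tau v' .
\]
By induction, for large $\beta$ the unit steps satisfy $x^{j+1}=q(x^j)>0$, and
\[
x^j=\big(\xi_j+o(1)\big)v+\big(\theta+o(1)\big)\beta^{j-K-1}\xi_j\cdots\xi_K\,v',\qquad0\le j\le K .
\]
Therefore $z^K=q(x^K)\to\bar z$ and $x^{K+1}\to\bar x$.

On the segment $(0,x^{K+1}]$, $q/\beta$ tends uniformly to $\bar x/\|\bar x\|-v$. At the origin, $q/\beta$ tends to $-v$. By \eqref{target}, both limits have their components in $(-2,0)$. Since $\alpha\ge\beta$, for large $\beta$ we have $z=0$ on the whole segment $[0,x^{K+1}]$. Steps of size at most one stay in this segment, which proves the theorem.
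\end{proof}

\begin{remark}
Take $s_k=1$ for all $k\ne K$. Case {\rm (i)} shows that the bound in Theorem \ref{thA} is sharp for every $\lambda>L/2$. For $\lambda=L$, case {\rm (ii)} shows that one step of size $\sqrt2$ can cause failure, however late it is taken. So the bound in Theorem \ref{thB} has the best possible limit, and this limit cannot be attained at any index. The conditions in the construction are strict, so the failure persists for an open set of initial points. If $s_k=1/2$ for $k>K$, the iterates never reach the origin, and the definition of the algorithm at $x=0$ plays no role.
\end{remark}

\subsection{Periodic iterates}

\begin{theorem}\label{thE} {\rm (Cycles)}
Let $\alpha\ge\beta>0$, $\lambda=L=1$, and let $F$ be the identity on $\R^3$. Let $K\ge0$ be an integer, and let $s,s'\in(1,2)$ satisfy
\begin{equation}\label{cyc}
(s-1)^2(s'-1)<2s-3 .
\end{equation}
Choose $s_k=1$ for $k<K$, followed by the periodic sequence $s,s,s',s,s,s',\dots$. Then there exist $y^\delta$ and $x^0$ satisfying Assumption \ref{ass} such that $\{x^k\}_{k\ge K}$ has period three and contains no stationary point.
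\end{theorem}
\begin{proof}
Here $p=y^\delta+\beta u$. Let $\sigma=s-1$ and $\sigma'=s'-1$. Then \eqref{cyc} reads $1-\sigma<\sigma(1-\sigma\sigma')$. So we can fix $\phi\in(0,\pi/4)$ with
\begin{equation}\label{r2}
0<\frac{1-\sigma}{\cos2\phi-\sigma\sigma'}<\sigma .
\end{equation}

{\em A cycle in the plane.} Let $v(\psi)=(\cos\psi,\sin\psi)$ and $\epsilon=1/\beta$. With unknowns $r_0,r_2,a_1,a_2$, put
\begin{gather*}
\bar u^0=v(\phi),\qquad\bar u^1=v(\phi+\epsilon a_1),\qquad\bar u^2=v(-\phi-\epsilon a_2),\\
\bar x^0=r_0\bar u^0,\qquad\bar x^1=\bar u^1,\qquad\bar x^2=r_2\bar u^2,\\
\bar z^0=\frac{\bar x^1+\sigma\bar x^0}s,\qquad\bar z^1=\frac{\bar x^2+\sigma\bar x^1}s,\qquad\bar z^2=\frac{\bar x^0+\sigma'\bar x^2}{s'} .
\end{gather*}
We impose the four scalar equations
\begin{equation}\label{sys}
\bar z^1-\bar z^0=\frac{\bar u^1-\bar u^0}\epsilon,\qquad
\bar z^2_1-\bar z^0_1=\frac{\bar u^2_1-\bar u^0_1}\epsilon,\qquad\bar z^2_2=0 .
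\end{equation}
The two quotients extend smoothly to $\epsilon=0$, with values $a_1v'(\phi)$ and $-a_2\sin\phi$. For $\epsilon=0$ the system is affine in the unknowns. The last equation and the inner product of the first with $v(\phi)$ give
\[
r_0=\sigma'r_2,\qquad r_2\cos2\phi-\sigma r_0=1-\sigma .
\]
The other two equations determine $a_1$ and $a_2$. So the solution is unique, and the matrix of the system is invertible. By \eqref{r2}, $0<r_0<r_2<\sigma$. Hence $\bar z^0>0$, $\bar z^1>0$ and $\bar z^2_1>0$. Moreover,
\begin{equation}\label{out}
\ip{\bar u^0}{\bar z^0-\bar x^0}=(1-r_0)/s>0\qquad\text{for }\epsilon=0 .
\end{equation}
By the implicit function theorem, \eqref{sys} has a solution for all large $\beta$ which tends to this one.

Set $w=\beta\bar u^0-\bar z^0$ and $y^\delta=\alpha\mathbf 1-w$. By \eqref{sys}, the vectors $p$ belonging to $\bar x^0$, $\bar x^1$, $\bar x^2$ are
\[
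\bar z^0+\alpha\mathbf 1,\qquad\bar z^1+\alpha\mathbf 1,\qquad\big(\bar z^2_1+\alpha,\ \alpha-2\beta\sin\phi+O(1)\big).
\]
For large $\beta$, soft thresholding maps them to $\bar z^0$, $\bar z^1$, $\bar z^2$. So the step sizes $s,s,s'$ produce the cycle $\bar x^0\to\bar x^1\to\bar x^2\to\bar x^0$. These points are distinct and non-zero, and hence none of them is stationary.

\smallskip
{\em The initial unit steps.} For large $\beta$ we have $w>0$, and \eqref{out} implies $\|\bar x^0+w\|<\beta$. We append a zero third component to the points of the cycle. To $w$ we append a component $w_3\in(0,\beta]$ such that $\|\bar x^0+w\|=\beta$, and we keep the definition $y^\delta=\alpha\mathbf 1-w$. Since $|y^\delta_3|\le\alpha$, the cycle persists in $\R^3$. Note that $\|w\|<\beta$.

Let $x\ge0$ with $\|x+w\|=\beta$. At every positive multiple of $x+w$ we have $p=x+\alpha\mathbf 1$, so a unit step leads from there to $x$. Since $\|w\|<\beta$, one of these multiples, say $\tilde x$, again satisfies $\|\tilde x+w\|=\beta$. Starting from $x^K=\bar x^0$, we obtain in this way $x^{K-1},\dots,x^0$.

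By construction, $\ip{c}{x^0}=\alpha\|x^0\|_{\ell_1}$ at the initial point. Thus \eqref{W3} gives
\[
\J(x^0)-\J(0)=W(x^0)=\tfrac12\|x^0\|^2-\ip{x^0}{z^0}.
\]
For $K=0$ this is negative by \eqref{out}. For $K\ge1$ we have $\ip{x^0}{z^0}>0$, and we replace $x^0$ by a small positive multiple of itself. This does not change $x^1=z^0$ and makes the expression negative. The level set is bounded since $f$ is coercive.
\end{proof}

\begin{remark}
For every $s\in(3/2,2)$, the condition \eqref{cyc} holds if $s'$ is close to one. Hence the constant $3/2$ in Theorem \ref{thC} is sharp for $\lambda=\|A\|^2$. For $s'=s$, the condition is equivalent to $s^2-s-1>0$. So every constant step size in $\big(\frac{1+\sqrt5}2,2\big)$ admits a cycle. We do not claim that these cycles are attracting.
\end{remark}

\begin{remark}
Both failures are caused by the negative term of the penalty. For $\beta=0$ we have $B=0$, and the proof of Lemma \ref{lemshr} gives \eqref{dec} for nonlinear $F$, $\lambda\ge L$ and all $s_k\in[1,3/2]$. For $\beta=0$ and linear $F$, the step sizes of Theorem \ref{thE} lead to convergence by \cite{CKCH23}.
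\end{remark}


\section{Conclusion}\label{sec5}

We studied the ST-$(\alpha\ell_1-\beta\ell_2)$ algorithm with variable step sizes $s_k\ge1$ under Assumption \ref{ass}. For every $\alpha\ge\beta>0$, the largest bound which is valid from the first step on is $4\lambda/(2\lambda+L)$. For $\lambda=L$, the limit after an initial phase is $\sqrt2$ for nonlinear operators and $3/2$ for linear operators. These are worst-case bounds, and longer steps may work for a particular problem.

Two questions remain open. For $\lambda\ne L$ we have not determined the limit after an initial phase. For nonlinear operators it lies between $2\lambda/(\lambda+L/2)$ and $2\lambda/(\lambda+(\sqrt2-1)L)$, by Theorems \ref{thA} and \ref{thD}. We have also not determined the limit for constant step sizes. For linear operators, $\lambda=\|A\|^2$ and one initial unit step, it lies between $3/2$ and $(1+\sqrt5)/2$.


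\end{document}
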